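\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Geo}{\mathrm{Geo}}
\allowdisplaybreaks

\title{A Short Proof of the Zero-Wait-2 Age Formula under Two-Way Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a slotted system in which a sink obtains status updates by sending requests to a sampler, and both requests and updates pass through single-server queues. Under the Zero-Wait-2 policy, two requests are outstanding at all times. For geometric service times, Moltafet, Leinonen, Codreanu, and Yates derived the average age of information (AoI) of this policy by conditioning on four queueing patterns. We give a short proof of their formula that needs no such conditioning. The two servers always start service together, so time splits into independent rounds, and the age summed over a round can be written down directly. The proof replaces the original ergodicity assumption by almost-sure convergence. It also gives the average AoI for any two independent i.i.d.\ sequences of positive integer service times with finite second moments. The same count yields the known Zero-Wait-1 and Wait-1 formulas for geometric service times.
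\end{abstract}

\section{Introduction}
A monitor that tracks a remote process is only as useful as its data is recent. The age of information (AoI) measures this by the time that has passed since the monitor's newest sample was taken \cite{KYG,survey}. When the monitor has to ask for each sample, its requests are delayed just as the replies are. It may then pay to send a request before the previous one has been answered.

In this paper, we revisit the model of such pipelining introduced by Moltafet, Leinonen, Codreanu, and Yates \cite{MLCY}. Requests and updates have independent geometric service times with means $1/\gamma$ and $1/\mu$, respectively. The Zero-Wait-2 policy keeps exactly two requests outstanding. The main analytical result of that work \cite[Theorem~3]{MLCY} is that, with $\bar\mu=1-\mu$, the average AoI of this policy is
\begin{equation}\label{main}
\Delta^{\text{Zero-Wait-2}}=\frac1\gamma+\frac1\mu-1+\frac{2\gamma^2\bar\mu}{\mu\bigl(\gamma\bar\mu(\gamma+\mu)+\mu^2\bigr)}.
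\end{equation}
The work in its proof lies in the correlation between the interarrival time and the system time of an update. This is handled by distinguishing whether each of two consecutive updates finds the server busy.

\subsection{Contributions}
We prove \eqref{main} for all $0<\gamma,\mu\le1$ without meeting this correlation. We cut time at the instants when an update \emph{enters service}. The age summed over one of the resulting rounds has three terms. One depends only on the round length, and each of the other two is a product of independent factors. Under Zero-Wait-2, a round lasts for the maximum of two service times, and the identity $\max+\min=\text{sum}$ gives the moments that are needed.

The proof uses no case partition, residual service times, conditional expectations, or transforms. It also proves that the time average converges almost surely, where \cite{MLCY} assumes stationarity and ergodicity.

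The geometric law enters only in the last step. We therefore obtain the average AoI of Zero-Wait-2 for independent i.i.d.\ sequences of positive integer service times with finite second moments. The other two closed forms in \cite{MLCY}, for the Zero-Wait-1 and Wait-1 policies, follow from the same lemma. The optimal control problems studied in \cite{MLCY} are not treated here.

\subsection{Organization}
Section~\ref{related} reviews earlier work. Section~\ref{model} sets up the model and expresses the average AoI in terms of rounds (Lemma~\ref{rounds}). Section~\ref{analysis} evaluates the three policies, Section~\ref{numerical} lists some exact values, and Section~\ref{conclusions} concludes. The proof of \eqref{main} consists of Lemma~\ref{rounds}, the geometric moments \eqref{geo}, and Section~\ref{zw2}.

\section{Related Work}\label{related}
The usual way to compute an average AoI goes back to \cite{KYG}. One divides the area under the age curve into trapezoids and evaluates the mean product of an interarrival time and a system time. This product factors in stop-and-wait systems with independent service times, such as those in \cite{lazy,wait}. The average AoI is then a mean service time plus the mean age of a renewal process; see also \cite{SU}. Lemma~\ref{rounds} is this familiar formula with one added term for the time spent in the buffer.

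Two-way delay was studied under stop-and-wait operation in \cite{TW,Pan}. The work \cite{Wang} designed schedulers for systems with queues in both directions, and \cite{Yang} studied optimal control of the model of \cite{MLCY} with preemption in the buffers.

The two works closest to this paper are \cite{MLCY} and \cite{KKZ}. The appendix of \cite{MLCY} already notes, in each branch of its case analysis, that a request and the preceding update start service simultaneously. We take this observation as the starting point. The recursion that expresses it is a standard one for cyclic queues; see, e.g., \cite{BCOQ} for such recursions.

Kesidis, Konstantopoulos, and Zazanis \cite{KKZ} analyzed the M/GI/1/2 queue with blocking, whose M/M/1/2 case appears in \cite{Costa}. This queue is the continuous-time analogue of Zero-Wait-2 with exponential request service times. They computed the Laplace transform of the stationary AoI by Palm calculus and a four-case analysis. From the transform they read off that the AoI is a sum of three independent variables \cite[Corollary~1]{KKZ}. The three terms of our formula \eqref{general} are the slotted counterparts of the means of those variables, so this form of the answer is due to them. A discrete-time Ber/Geo/1/2 queue was analyzed in \cite{Zhang} by tracking three ages jointly.

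In contrast to these works, we obtain the three terms directly from the sample path, and neither server needs to be memoryless. We compute only the mean, whereas \cite{KKZ,Zhang} find the distribution. None of the results cited in this section is used in our proofs.

\section{System Model and AoI Definition}\label{model}
\subsection{System Model}\label{system}
The model is that of \cite{MLCY}, with more general service times. Slot $t\in\{0,1,\dots\}$ is the interval $[t,t+1)$, and the system is empty before time $0$. Each of the two servers works in order of arrival and does not idle while a packet is waiting.

\subsubsection{Request Messaging}
Request $i\ge1$ is created at time $t_i$ and needs $X_i$ slots at the controller server. It reaches the sampler at time $t'_i$, and update $i$ is generated at that instant. With $t'_0=0$,
\begin{equation}\label{request}
t'_{i+1}=\max\{t_{i+1},t'_i\}+X_{i+1}.
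\end{equation}

\subsubsection{Status Updating}
Update $i$ enters the sampler server at time $s_i$, needs $Y_i$ slots there, and reaches the sink at time $\bar t_i$. With $\bar t_0=0$,
\begin{equation}\label{update}
s_i=\max\{t'_i,\bar t_{i-1}\},\qquad \bar t_i=s_i+Y_i.
\end{equation}

\subsubsection{Service Times}
The sequences $(X_i)$ and $(Y_i)$ are independent of each other. Each is i.i.d.\ on $\{1,2,\dots\}$ with finite second moment. We write $X$ and $Y$ for independent generic copies. The \emph{geometric case} is $X\sim\Geo(\gamma)$ and $Y\sim\Geo(\mu)$ with $0<\gamma,\mu\le1$, where $G\sim\Geo(p)$ means $\Pr(G>k)=(1-p)^k$ for $k\ge1$.

\subsubsection{Policies}
Every policy has $t_1=0$. For $i\ge1$,
\begin{align*}
\text{Zero-Wait-1:}\quad& t_{i+1}=\bar t_i,\\
\text{Zero-Wait-2:}\quad& t_{i+1}=\bar t_{i-1},\\
\text{Wait-1:}\quad& t_{i+1}=\bar t_i+(\beta-Y_i)^+,
\end{align*}
where $\beta$ is a positive integer. Thus, Zero-Wait-2 issues two requests at time $0$ and one more at each delivery.

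\subsection{AoI Definition}
Let $N(t)=\max\{i\ge0\colon\bar t_i\le t\}$. The AoI in slot $t$ and the average AoI are
\begin{equation}
\delta^t=t-t'_{N(t)},\qquad \Delta=\lim_{\tau\to\infty}\frac1\tau\sum_{t=1}^{\tau}\delta^t .
\end{equation}

We call the interval $[s_i,s_{i+1})$ \emph{round $i$}. Let $M_i=s_{i+1}-s_i$ be its length, and let $W_i=s_i-t'_i$ be the time that update $i$ waits in the buffer. By \eqref{update}, $1\le Y_i\le M_i$. We also write
\[
h(m)=1+2+\dots+m=m(m+1)/2 .
\]

\begin{lemma}\label{rounds}
Suppose that the triples $\xi_i=(M_i,Y_i,W_{i+1})$, $i\ge1$, are i.i.d.\ copies of $(M,Y,W)$, where $\E[M^2]$ and $\E[W]$ are finite. Then, almost surely,
\begin{equation}\label{formula}
\Delta=\E[W]+\E[Y]+\frac{\E[h(M)]}{\E[M]}-1 .
\end{equation}
\end{lemma}

\begin{proof}
Fix $i\ge3$. The sink holds update $i-1$ during the first $Y_i$ slots of round $i$, and update $i$ during the rest. Update $i-1$ is older than update $i$ by
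\[
I_i=t'_i-t'_{i-1}=M_{i-1}+W_{i-1}-W_i .
\]
Hence, for $0\le k<M_i$,
\[
\delta^{s_i+k}=k+W_i+I_i\,\mathbf 1\{k<Y_i\},
\]
and the age summed over round $i$ is
\begin{equation}\label{Q}
Q_i=\bigl(h(M_i)-M_i\bigr)+W_iM_i+I_iY_i .
\end{equation}
Both $W_i$ and $I_i$ are determined by $\xi_{i-2}$ and $\xi_{i-1}$, so they are independent of $(M_i,Y_i)$. Moreover, $\E[I_i]=\E[M]$. Therefore,
\[
\E[Q_i]=\E[h(M)]+\bigl(\E[W]+\E[Y]-1\bigr)\E[M].
\]
The strong law of large numbers gives $\Delta=\E[Q_i]/\E[M]$ almost surely (the routine details are in the Appendix), which is \eqref{formula}.
\end{proof}

\section{Average AoI Analysis}\label{analysis}
In this section, we apply Lemma~\ref{rounds} to each policy. In every case, $\xi_i$ turns out to be a fixed function of $(X_{i+1},Y_i)$, with $M_i$ and $W_{i+1}$ bounded by $X_{i+1}+Y_i$ plus a constant. The hypotheses of the lemma then hold automatically.

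For the geometric case, we put $a=1/\gamma$ and $b=1/\mu$. We use the fact that $G\sim\Geo(p)$ has
\begin{equation}\label{geo}
\E[G]=\frac1p,\qquad \E[h(G)]=\sum_{k\ge1}k\Pr(G\ge k)=\frac1{p^2}.
\end{equation}

\subsection{Zero-Wait-1: AoI Analysis}
Each update finds the sampler server idle, so $W_i=0$ and $M_i=Y_i+X_{i+1}$. Since
\begin{equation}\label{hsum}
h(u+v)=h(u)+h(v)+uv,
\end{equation}
the geometric case has $\E[M]=a+b$ and $\E[h(M)]=a^2+b^2+ab$. Lemma~\ref{rounds} gives $\Delta=2b-1+a^2/(a+b)$, which is the following result.

\begin{theorem}[{\cite[Theorem~2]{MLCY}}]
In the geometric case, almost surely,
\[
\Delta^{\text{\rm Zero-Wait-1}}=\frac2\mu+\frac{\mu}{\gamma(\mu+\gamma)}-1 .
\]
\end{theorem}

\subsection{Zero-Wait-2: AoI Analysis}\label{zw2}
\subsubsection{Derivation of the Rounds}
Since $t_{i+1}=\bar t_{i-1}$, the maxima in \eqref{request} and \eqref{update} are equal. In other words, request $i+1$ and update $i$ both enter service at time $s_i$. They finish at
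\[
t'_{i+1}=s_i+X_{i+1}\quad\text{and}\quad\bar t_i=s_i+Y_i,
\]
and $s_{i+1}$ is the later of these two times. Thus,
\begin{equation}\label{zw2rounds}
M_i=\max\{X_{i+1},Y_i\},\qquad W_{i+1}=M_i-X_{i+1},
\end{equation}
and Lemma~\ref{rounds} applies with $M=\max\{X,Y\}$ and $W=(Y-X)^+$.

\subsubsection{Derivation of the Moments}
In the geometric case, $L=\min\{X,Y\}$ is geometric with parameter $1-(1-\gamma)\bar\mu=\mu+\gamma\bar\mu$. Put $w=\E[W]$. Since $W=Y-L$,
\begin{equation}\label{w}
w=\frac1\mu-\frac1{\mu+\gamma\bar\mu}=\frac{\gamma\bar\mu}{\mu(\mu+\gamma\bar\mu)},
\end{equation}
and $\E[L]=b-w$. Since $M=X+W$, we have $\E[M]=a+w$. Finally, $h(M)=h(X)+h(Y)-h(L)$, so \eqref{geo} gives
\[
\E[h(M)]=a^2+b^2-(b-w)^2=(a+w)(a-w)+2bw .
\]
Substituting into \eqref{formula}, we obtain
\[
\Delta=a+b-1+2b\,\frac{w}{a+w},
\]
where, by \eqref{w},
\[
\frac{w}{a+w}=\frac{\gamma w}{1+\gamma w}=\frac{\gamma^2\bar\mu}{\gamma\bar\mu(\gamma+\mu)+\mu^2}.
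\]
This proves the main theorem, whose second assertion is \cite[Theorem~3]{MLCY}.

\begin{theorem}\label{thmzw2}
Let the service times form two independent i.i.d.\ sequences of positive integers with finite second moments, and let $M=\max\{X,Y\}$. Then, almost surely,
\begin{equation}\label{general}
\Delta^{\text{\rm Zero-Wait-2}}=\E[(Y-X)^+]+\E[Y]+\frac{\E[M(M-1)]}{2\,\E[M]} .
\end{equation}
In the geometric case, for all $0<\gamma,\mu\le1$,
\[
\Delta^{\text{\rm Zero-Wait-2}}=\frac1\gamma+\frac1\mu-1+\frac{2\gamma^2\bar\mu}{\mu\bigl(\gamma\bar\mu(\gamma+\mu)+\mu^2\bigr)} .
\]
\end{theorem}

\begin{remark}
Starting from an empty system is no restriction. Wherever the first two packets are located at time $0$, \eqref{zw2rounds} holds for all $i\ge2$, and finitely many rounds do not affect the limit. In particular, the theorem covers the stationary system.
\end{remark}

\subsection{Wait-1: AoI Analysis}
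Again $W_i=0$, and now $M_i=\max\{Y_i,\beta\}+X_{i+1}$. Hence,
\[
M=X+\beta+D,\qquad D=(Y-\beta)^+ .
\]
In the geometric case, $D$ is $\Geo(\mu)$ with probability $\bar\mu^\beta$ and is zero otherwise. With $d=b\bar\mu^\beta$, \eqref{geo} gives $\E[D]=d$ and $\E[h(D)]=bd$. Thus $\E[M]=a+\beta+d$, and by \eqref{hsum},
\begin{align*}
\E[h(M)]&=a^2+h(\beta)+bd+a\beta+ad+\beta d\\
&=(a+b+\beta)\,\E[M]+h(\beta)-(a+\beta)(b+\beta).
\end{align*}
Lemma~\ref{rounds} now gives
\[
\Delta=a+2b+\beta-1+\frac{h(\beta)-(a+\beta)(b+\beta)}{a+\beta+d}.
\]
Multiplying the numerator and the denominator by $2\gamma\mu$ gives the last formula.

\begin{theorem}[{\cite[Theorem~4]{MLCY}}]
In the geometric case, for every integer $\beta\ge1$, almost surely,
\begin{align*}
\Delta^{\text{\rm Wait-1}}&=\frac1\gamma+\frac2\mu+\beta-1\\
&\quad+\frac{\beta\mu(\gamma-\beta\gamma-2)-2(\beta\gamma+1)}{2\bigl(\gamma(\bar\mu^\beta+\beta\mu)+\mu\bigr)} .
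\end{align*}
\end{theorem}

\section{Numerical Results}\label{numerical}
Table~\ref{values} lists exact values of the three terms of \eqref{general}. The first three rows are geometric, and their sums agree with \eqref{main}. The second and third rows illustrate the observation in \cite{MLCY} that a faster request link can raise the average AoI. Of the increase of $3/4$, the longer wait in the buffer accounts for $2/3$ of a slot. The last row can be checked by hand: every update waits $3$ slots and is served for $5$, so the age cycles through $8,\dots,12$.

\begin{table}[h]
\centering
\caption{The three terms of the average AoI under Zero-Wait-2.}
\label{values}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|ccc|c}
Service times & $\E[W]$ & $\E[Y]$ & $\frac{\E[M(M-1)]}{2\E[M]}$ & $\Delta$\\ \hline
$\gamma=1/2,\ \mu=1/2$ & $2/3$ & $2$ & $4/3$ & $4$\\
$\gamma=1/2,\ \mu=1/5$ & $10/3$ & $5$ & $47/12$ & $49/4$\\
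$\gamma=1,\ \mu=1/5$ & $4$ & $5$ & $4$ & $13$\\
$X\equiv2,\ Y\equiv5$ & $3$ & $5$ & $2$ & $10$
\end{tabular}
\end{table}

\section{Conclusions}\label{conclusions}
We derived the average AoI of the Zero-Wait-2 policy by summing the age between consecutive service starts. This gave the formula of \cite{MLCY} without case analysis, and extended it to independent i.i.d.\ positive integer service times with finite second moments. The Zero-Wait-1 and Wait-1 formulas came from the same lemma.

With three or more outstanding requests, the two servers need not start together and the rounds need not be independent. Finding an equally direct argument for that case is left for future work.

\section{Appendix}
\subsection{Proof of the Limit in Lemma~\ref{rounds}}
By \eqref{Q}, for $i\ge3$, $Q_i$ is a fixed integrable function of $(\xi_{i-2},\xi_{i-1},\xi_i)$. The $Q_i$ are therefore i.i.d.\ along each residue class of $i$ modulo $3$. Applying the strong law to the three classes and to $(M_i)$, we have, almost surely,
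\[
\frac1n\sum_{i=3}^nQ_i\to\E[Q_3],\qquad \frac{s_n}n\to\E[M].
\]
Let $C=\sum_{t=1}^{s_3-1}\delta^t$, which is finite. Ages are nonnegative, so for $n\ge3$ and $s_n\le\tau<s_{n+1}$,
\[
\frac1{s_{n+1}}\sum_{i=3}^{n-1}Q_i\le\frac1\tau\sum_{t=1}^\tau\delta^t\le\frac1{s_n}\Bigl(C+\sum_{i=3}^nQ_i\Bigr).
\]
As $\tau\to\infty$, we have $n\to\infty$, and both bounds tend to $\E[Q_3]/\E[M]$. \hfill$\square$

\end{document}
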